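\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\approx_{\ell}}

\title{Proportion estimation for composite hypotheses on many Gamma means
via integral equations: posterior degree and exact exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ features, each observed in $d$ studies through independent Gamma random variables with a known common shape. We ask how large $m$ must be to estimate the proportion of features for which a composite null hypothesis on the $d$ means is false. For means in a fixed compact set with non-empty interior, and for any bounded function of them, we bound $\ln m$ from both sides by the degree of the polynomials that approximate the function under posterior distributions. The two bounds differ by logarithmic factors, a constant factor in the accuracy and a small change of the shape. We then separate a one-sided or bounded null from its alternative by a fixed gap, and determine $\ln m$, up to powers of $\ln d$, for every hypothesis on the number of non-null studies. For the null ``fewer than $r$ studies are non-null'', with $r\le d/2$ and fixed accuracy, it is $d(r/d)^{1/(2-\beta)}$. Here $\beta\in(0,1)$ is explicit in terms of a harmonic measure and does not depend on the shape. For a one-sided null in each study and a random list of null configurations, in contrast, the required $m$ jumps from stretched exponential to exponential in $d$ when the rate of the list crosses a mutual information.

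\medskip\noindent
\textbf{Keywords:} Composite null hypothesis; harmonic measure; Lebesgue-Stieltjes integral equations; partial conjunction; polynomial approximation; proportion of false null hypotheses.
\end{abstract}

\section{Introduction}

An estimate of the proportion of false null hypotheses tells us how much signal a large collection of tests contains, and it is the input that makes a false discovery rate procedure adaptive \cite{STS}. For one-sided and bounded nulls on a Gamma mean, Chen \cite{ChenG} estimated this proportion without p-values, by solving a Lebesgue-Stieltjes integral equation. He remarked that the method extends to finite unions, intersections and complements of such nulls.

In applications these set operations are often taken across several parameters. A gene is measured in $d$ tissues or studies, and we ask whether it is non-null in some of them, in at least $r$ of them \cite{BH}, or in all of them. Each feature then has one of $2^d$ configurations of null and non-null studies. Multiplying one-study solutions of the integral equation gives an estimator whose guarantee requires exponentially many features in $d$. This article determines when that cost is necessary and what replaces it when it is not.

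\subsection{Review of major existing works}

First, estimators based on integral equations were introduced by Jin \cite{Jin} for Gaussian means and developed in \cite{ChenP,ChenG}. They treat one parameter per hypothesis. For means in a fixed compact set, the consistency classes of \cite{ChenG} require the proportion to be of larger order than $1/\ln m$. Conservative finite-sample estimates for a one-sided null are given in \cite{BVJ}. For several studies, empirical Bayes methods either fit the frequencies of all configurations \cite{HY} or are designed to avoid doing so \cite{LL}. These works do not determine how $m$ must grow with $d$.

Second, the minimax risk for a linear functional of a mixing distribution is controlled by a convex program \cite{DL,PSW,PW}, and the difficulty is to evaluate it. For scalar parameters a successful scheme is to split the data, locate the parameter with one part, and use the other part to estimate a local polynomial approximation without bias \cite{CL,JVHW,WY}. Our first theorem shows that a posterior version of this scheme is nearly optimal for Gamma means in every dimension.

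Third, the closest quantitative result concerns population recovery. When $d$ bits are flipped with a known probability, estimating the frequency of a configuration to within $\eps$ takes $\exp\{\Theta(d^{1/3}\ln^{2/3}(1/\eps))\}$ observations, for $\eps$ not exponentially small \cite{PSW,DOS}. There both hypotheses on a coordinate are simple. Also related are approximate inclusion-exclusion \cite{LN,KLS} and the approximate degree of symmetric Boolean functions \cite{Paturi,deWolf}, which is of order $\sqrt{dr}$ for a threshold $r\le d/2$. We will see that neither $1/3$ nor $1/2$ is the general exponent for composite hypotheses.

\subsection{Main contributions and summary of results}

Throughout, the observations are independent and the shape is known. Let $m^*$ be the least number of features that allows estimation to a given accuracy. Our contributions are as follows.

\begin{itemize}
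\item ``Construction I'' applies to any bounded function of $d$ means from a compact set with non-empty interior. Theorem \ref{T1} bounds $\ln m^*$ from both sides by the function's \emph{posterior degree}, up to logarithmic factors, a constant factor in the accuracy and a small change of the shape.

\item ``Construction II'' applies to one-sided and bounded nulls with a fixed gap, and allows unbounded means. Theorem \ref{T3} determines $\ln m^*$, up to powers of $\ln d$, for every hypothesis that is symmetric in the studies. Theorem \ref{T4} gives the corresponding threshold for consistency in the ratio sense of \cite{ChenG}.

\item The extension treats null hypotheses given by a random list of configurations, with a one-sided null in each study. Theorem \ref{T5} locates the size of the list at which $m^*$ becomes exponential in $d$.
\end{itemize}

For example, suppose that every mean is either at most $\mu_0$ (null) or at least $2\mu_0$ (non-null). Whatever the shape, the proportion of features that are non-null in some study needs $\exp(d^{1/3+o(1)})$ features, and the proportion that are non-null in all studies needs $\exp(d^{2/5+o(1)})$. As the fold change varies, the first exponent takes every value in $(0,1/2)$.

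\subsection{Notations and conventions}

The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the shape and the one-study parameter sets. We put $\ell=\ln(8d)>2$ and write $u\al v$ if $\ell^{-C}v\le u\le\ell^Cv$. Further, $\iota=\sqrt{-1}$, $(s)_n=\Gamma(s+n)/\Gamma(s)$, and $|x|=\sum_j|x_j|$. For a signed measure $w$, $\|w\|$ is its total variation norm and $w(\phi)=\int\phi\,dw$.

\subsection{Organization of article}

Section \ref{S2} states the problem and outlines the constructions. Section \ref{S3} gives the two constructions and their optimality, Section \ref{S4} the extension, and Section \ref{S5} a discussion. Auxiliary results are in Appendix \ref{AA}, and the proofs of the theorems in Appendices \ref{AB} to \ref{AD}.

\section{Preliminaries}\label{S2}

\subsection{The estimation problem}

Let $P^\sigma_\xi$ be the Gamma distribution with shape $\sigma>0$ and scale $\xi>0$, whose density is
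\[
p_\xi(z)=\{\Gamma(\sigma)\xi^\sigma\}^{-1}z^{\sigma-1}e^{-z/\xi},\qquad z>0.
\]
Its mean is $\sigma\xi$, so hypotheses on means are hypotheses on scales. For a vector $\xi$ the same symbols denote the product distribution and its density, and $p_w=\int p_\xi\,w(d\xi)$.

We observe independent vectors $z_i\sim P^\sigma_{\xi_i}$, $1\le i\le m$, where the $\xi_i\in U^d$ are unknown and non-random and $U\subseteq(0,\infty)$ is known. For a Borel function $\phi:U^d\to[0,1]$, define
\[
\mathcal R_m(\phi)=\inf_{\hat\pi}\sup_{\xi_1,\dots,\xi_m}\E\Big|\hat\pi-\frac1m\sum_{i=1}^m\phi(\xi_i)\Big|,
\qquad m^*(\phi,\eps)=\inf\{m:\mathcal R_m(\phi)\le\eps\}.
\]
Randomization does not reduce the risk, because the loss is convex.

For the explicit results we assume the following.
\begin{itemize}
\item[(G)] $U=\Theta_0\cup\Theta_1$, where $\Theta_0$ and $\Theta_1$ are fixed and disjoint, and each has one of the forms $(0,a]$, $[b,\infty)$, $[a,b]$ or $(0,a]\cup[b,\infty)$, with its own $0<a<b<\infty$.
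\end{itemize}
The \emph{configuration} of $\xi\in U^d$ is $x(\xi)\in\{0,1\}^d$, whose $j$th entry indicates that the $j$th entry of $\xi$ lies in $\Theta_1$. A \emph{rule} $f:\{0,1\}^d\to\{0,1\}$ declares the null hypothesis of a feature false when $f(x(\xi))=1$. We identify $f$ with $\phi=f\circ x$. The target is then the proportion of false nulls, $\pi_{1,m}=m^{-1}\sum_if(x(\xi_i))$.

\subsection{The strategy via Lebesgue-Stieltjes integral equations}

As in \cite{ChenG}, a matching function $K$ and a discriminant function $\psi$ are related by
\begin{equation}\label{LS}
\psi(\xi)=\int K\,dP^\sigma_\xi=\E_\xi K,
\end{equation}
and they induce the estimator $\hat\varphi_m=m^{-1}\sum_iK(z_i)$. Let
\[
\mathcal B(M)=\min_{\|K\|_\infty\le M}\ \sup_{\xi\in U^d}|\E_\xi K-\phi(\xi)|.
\]
The next lemma adapts Theorem 4 of \cite{PSW} to non-random parameters. It shows that, on the scale of $\ln m$, estimators of this form are as good as any.

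\begin{lemma}\label{L1}
The minimum is attained, and $\mathcal B(M)=\sup_w\{w(\phi)-M\|p_w\|_1\}$, where $w$ ranges over finitely supported signed measures on $U^d$ with $\|w\|\le1$. Moreover, for all $m$ and $M$,
\[
\tfrac12\mathcal B(m+1)\le\mathcal R_m(\phi)\le\mathcal B(M)+Mm^{-1/2}.
\]
\end{lemma}

\subsection{The Gamma family}

We use two classical properties. The first is the separability of moments exploited in \cite{ChenG}: $\E_\xi z^n=(\sigma)_n\xi^n$.

The second is \emph{splitting}, also called data thinning \cite{NDGW}. Let $\sigma=\sigma_1+\sigma_2$, and let $B$ be a Beta$(\sigma_1,\sigma_2)$ variable independent of $z\sim P^\sigma_\xi$. Then $z'=Bz$ and $z''=(1-B)z$ are independent, with laws $P^{\sigma_1}_\xi$ and $P^{\sigma_2}_\xi$. We split vectors coordinatewise. Averaging a function of $(z',z'')$ over the Beta variables gives a function of $z$ with the same expectation and no larger supremum norm.

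The following exponents measure how well a small fraction of parameters from one class can hide among parameters from the other.

\begin{definition}\label{D1}
Assume (G) and fix $j\in\{0,1\}$. Let $N=\{1/\xi:\xi\in\Theta_j\}$, $A=\{1/\xi:\xi\in\Theta_{1-j}\}$ and $\lambda_*=\inf N$. Let $h$ be the bounded harmonic function on $\{\lambda\in\mathbb C:\Re\lambda>\lambda_*/2\}\setminus N$ with boundary values $0$ on $N$ and $1$ on the line $\Re\lambda=\lambda_*/2$. Put
\[
\beta(\lambda)=\begin{cases}h(\lambda)/2,&\lambda>\lambda_*/2,\\ 1-\lambda/\lambda_*,&0<\lambda\le\lambda_*/2,\end{cases}
\qquad \beta_j=\min_{\lambda\in A}\beta(\lambda).
\]
\end{definition}

On $A$, the function $\beta(\cdot)$ is continuous with values in $(0,1)$. It tends to $1$ at $0$ and to $1/2$ from below at $\infty$, whenever $A$ reaches these ends. So the minimum exists and $0<\beta_j<1$.

Let $\Theta_0=(0,a]$, $\Theta_1=[b,\infty)$ and $\varrho=a/b$. Then $h$ is $(2/\pi)\Re\arccos(2a\lambda-1)$ for $j=0$ and $(2/\pi)\Re\arccos\{1/(b\lambda)\}$ for $j=1$. Hence
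\begin{equation}\label{beta}
\beta_0=\begin{cases}\pi^{-1}\arccos(2\varrho-1),&\varrho\ge1/2,\\1-\varrho,&\varrho\le1/2,\end{cases}
\qquad\qquad \beta_1=\pi^{-1}\arccos\varrho .
\end{equation}
Finally, we write
\[
L(s;\beta)=d\,(s/d)^{1/(2-\beta)}.
\]

\subsection{An overview of the new constructions}

Both constructions split each observation. The part $z'$ selects a polynomial that is accurate for the parameters compatible with $z'$. The part $z''$ estimates that polynomial, at a cost that is roughly exponential in its degree.

For a threshold $r$ on the number of non-null studies, the balance is informally as follows. With error probability $e^{-t}$, a test based on $z'$ can tell fewer than $r$ non-null studies from more than about $\Lambda=d(t/d)^{\beta_0}$. So the threshold need only be approximated on $\{0,\dots,\Lambda\}$, which takes degree about $\sqrt{r\Lambda}$. Outside this range the polynomial is exponentially large in its degree, and the factor $e^{-t}$ must compensate. Solving $t=\sqrt{r\Lambda}$ gives $t=L(r;\beta_0)$.

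\section{Constructions for the Gamma family}\label{S3}

\subsection{The case of a general function of the means}

\begin{definition}
The \emph{posterior degree} $D_\tau(\phi,\eps)$ at shape $\tau$ is the least $D$, possibly infinite, with the following property. For every prior on $U^d$ there is a polynomial $Q(y,\cdot)$ of total degree at most $D$, with coefficients measurable in $y$, such that
\[
\E\{Q(Y,\xi)-\phi(\xi)\}^2\le\eps^2
\]
when $\xi$ follows the prior and $Y\mid\xi\sim P^\tau_\xi$.
\end{definition}

This is a least squares problem for a single feature. It involves neither $m$ nor the inversion of (\ref{LS}), and it puts no bound on the coefficients.

\begin{theorem}\label{T1}
Let $U\subset(0,\infty)$ be compact with non-empty interior. For every $d\ge1$, every Borel $\phi:U^d\to[0,1]$, every $0<\eps\le1/10$ and every $0<\eta\le1$,
\begin{align}
\ln m^*(\phi,4\eps)&\le C\{1+D_\sigma(\phi,\eps)\}\ln(2d/\eps),\label{T1a}\\
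D_{\sigma+\eta}(\phi,3\eps)&\le C\eta^{-1}\ell\,\ln\{2m^*(\phi,\eps)/\eps\}.\label{T1b}
\end{align}
The constant is uniform over $\sigma$ in compact subsets of $(0,\infty)$.
\end{theorem}

Construction I, which proves (\ref{T1a}), replaces each power $\xi_j^n$ in $Q(z',\xi)$ by its unbiased estimator from $z''$. Inequality (\ref{T1b}) says that any successful estimator yields such polynomials.

For a rule under (G) with $U$ compact, the change of shape can be dropped for most shapes. Indeed, $g(\sigma)=\ln\{2m^*(f,\eps)/\eps\}$ is non-increasing by splitting. By Lemma \ref{L2} below, it varies by a factor of at most $Cd$ over a compact range of shapes. With $\eta=\ell^{-2}$ and $d$ large, the integral of $\ln\{g(\sigma-\eta)/g(\sigma)\}$ over this range is therefore at most $C/\ell$. So $g(\sigma-\eta)\le2g(\sigma)$ outside a set of measure $C/\ell$, and there (\ref{T1b}) gives $D_\sigma(f,3\eps)\le C\ell^3g(\sigma)$.

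\subsection{The case of a symmetric null}

Construction II estimates whether the configuration is at distance at least $r$ from a given configuration $x^\circ$. Its matching function is
\begin{equation}\label{KII}
K=1-1\Big\{\sum_{j=1}^du_j(z'_j)\le t_0\Big\}\,K_Q(z''),
\end{equation}
where the $u_j$ are the screening functions of Lemma \ref{L3} and $K_Q$ estimates a polynomial in $|x(\xi)-x^\circ|$. The details are in Appendix \ref{AC}.

\begin{theorem}\label{T2}
Assume (G). There is a constant $C_0$ for which the following holds. Let $x^\circ\in\{0,1\}^d$, $\beta=\min_j\beta_{x^\circ_j}$, $1\le r\le d$, $0<\gamma\le1/2$ and $s=r+\lceil\ln(1/\gamma)\rceil$. For each $t\ge\ell^{C_0}L(s;\beta)$ there is a function $K$ with $\|K\|_\infty\le e^{Ct}$ such that
\[
|\E_\xi K|\le2e^{-t}\ \text{ if }|x(\xi)-x^\circ|<r,\qquad
|\E_\xi K-1|\le\gamma+2e^{-t}\ \text{ otherwise}.
\]
\end{theorem}

The construction is optimal for all symmetric rules.

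\begin{theorem}\label{T3}
Assume (G). Let $f(x)=F(|x|)$ be a non-constant rule and let $10^{-d}\le\eps\le1/10$. For $1\le r\le d$ put
\[
L_r=\begin{cases}L\big(r+\ln(1/\eps);\beta_0\big),&r\le(d+1)/2,\\
L\big(d-r+1+\ln(1/\eps);\beta_1\big),&r>(d+1)/2.\end{cases}
\]
Then
\[
\ln\{2m^*(f,\eps)\}\ \al\ \max\{L_r:F(r-1)\ne F(r)\}.
\]
\end{theorem}

For fixed $\eps$, the rule ``non-null in some study'' thus has $\ln m^*\al d^{(1-\beta_0)/(2-\beta_0)}$. The rule ``non-null in all studies'' obeys the same formula with $\beta_1$. For $\varrho=1/2$, (\ref{beta}) gives $\beta_0=1/2$ and $\beta_1=1/3$, which is the example in the Introduction. Formally, $\beta=1/2$ gives the population recovery rate of \cite{PSW,DOS} and $\beta=0$ gives the approximate degree of \cite{Paturi,deWolf}.

Next we turn to consistency in the ratio sense, which allows $\pi_{1,m}\to0$.

\begin{theorem}\label{T4}
Assume (G). Let $d$ and $r\le(d+1)/2$ depend on $m$, and let $f(x)=1\{|x|\ge r\}$. There are constants $c,C$ such that:
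\begin{itemize}
\item[(i)] If $\ln m/\{\ell^CL(r;\beta_0)\}\to\infty$, then Construction II gives an estimator with
\[
\sup_{\pi_{1,m}\ge m^{-c}}\E\big|\pi_{1,m}^{-1}\hat\varphi_m-1\big|\to0 .
\]
\item[(ii)] If $\ln(2m)\le\ell^{-C}L(r;\beta_0)$ for all large $m$, then no estimator $\hat\pi$ satisfies $\hat\pi/\pi_{1,m}\to1$ in probability uniformly over $\{\pi_{1,m}\ge1/2\}$.
\end{itemize}
\end{theorem}

So, for fixed $r$, the largest number of studies that can be combined is
\[
d=(\ln m)^{(2-\beta_0)/(1-\beta_0)+o(1)}.
\]
Below this number polynomially small proportions can be estimated, and above it even large ones cannot.

\section{Extension to lists of configurations}\label{S4}

Since $x^\circ$ is arbitrary in Theorem \ref{T2}, we can estimate all $2^d$ configuration frequencies at once. Put $\beta_{\min}=\min\{\beta_0,\beta_1\}$.

\begin{corollary}\label{C1}
Assume (G) and $10^{-d}\le\eps\le1/10$. The least $m$ for which all configuration frequencies can be estimated with expected maximal error at most $\eps$ satisfies $\ln(2m)\al L(\ln(1/\eps);\beta_{\min})$.
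\end{corollary}

This does not yet give the total frequency of an exponentially long list of configurations. Let $\Theta_0$ and $\Theta_1$ be intervals with $a=\max\Theta_0<b=\min\Theta_1$. Let $I(\sigma)$ be the mutual information between a fair bit and an observation from $P^\sigma_a$ or $P^\sigma_b$, chosen according to that bit. It is continuous in $\sigma$, with limits $0$ at $0$ and $\ln2$ at $\infty$. Call $x$ \emph{balanced} if $|x|=\lfloor d/2\rfloor$.

\begin{theorem}\label{T5}
Assume (G) with such intervals, and fix $0<R<\ln2$ and $0<\eps\le1/10$. Draw $\lceil e^{Rd}\rceil$ balanced configurations independently and uniformly, and let the rule $f$ vanish exactly on this list, which is known to the statistician. With probability tending to $1$ as $d\to\infty$,
\[
\begin{aligned}
&\ln m^*(f,\eps)\al d^{(1-\beta_{\min})/(2-\beta_{\min})}&&\text{if }R<I(\sigma),\\
&cd\le\ln m^*(f,\eps)\le Cd&&\text{if }R>I(\sigma).
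\end{aligned}
\]
Here the constants may also depend on $R$ and $\eps$.
\end{theorem}

The same rule is therefore exponentially hard for small shapes and needs fewer than $\exp(\sqrt d)$ features for large shapes. Hence no quantity that ignores the shape, such as the approximate degree, can replace the posterior degree in Theorem \ref{T1}.

\section{Discussion}\label{S5}

We have related the cost of solving (\ref{LS}) in dimension $d$ to polynomial approximation under posteriors, and evaluated this cost for symmetric rules and random lists. Our matching functions are bounded, so Hoeffding's inequality applies to the estimators. This avoids the difficulty with concentration that \cite{ChenG} reports for unbounded power series. Apart from splitting, the proofs of Theorems \ref{T2} to \ref{T4} use the Gamma family only through Lemmas \ref{L2} to \ref{L4}.

Some questions remain open. We have not determined the powers of $\ln d$, and the constants are not intended for small $d$. Construction I passes through a minimax theorem and is not an efficient algorithm. Dependent studies, an unknown shape and explicit exponents for a shrinking gap are not treated.

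\appendix

\section{Auxiliary results and their proofs}\label{AA}

Lemmas \ref{L2} to \ref{L4} assume (G) and hold for every fixed shape, so they also apply after splitting.

\subsection{Proof of Lemma \ref{L1}}

We have $\sup_\xi|\E_\xi K-\phi(\xi)|=\sup_w\{w(\phi)-\int Kp_w\}$. The expression in braces is affine in each argument and weak-star continuous in $K$, and a ball of $L^\infty$ is weak-star compact. So the minimum is attained, and the minimax theorem gives the formula for $\mathcal B(M)$. The upper bound on $\mathcal R_m$ is the bias of $\hat\varphi_m$ plus a bound on its standard deviation.

For the lower bound, write $w=w_+-w_-$, fix $\xi^\circ\in U^d$, and put $G_\pm=w_\pm+\{1-w_\pm(1)\}\delta_{\xi^\circ}$. Since $|w(1)|\le\|p_w\|_1$, we have $G_+(\phi)-G_-(\phi)\ge w(\phi)-\|p_w\|_1$. Also, $p_{G_+}$ and $p_{G_-}$ are within total variation distance $\|p_w\|_1$.

Draw the $\xi_i$ independently from $G_\pm$. An estimator with values in $[0,1]$ and maximal risk $\delta$ then has expectation within $\delta$ of $G_\pm(\phi)$. Its two expectations differ by at most $m\|p_w\|_1$. Thus $w(\phi)\le2\delta+(m+1)\|p_w\|_1$. \qed

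\subsection{Products of indicators}

The next lemma uses Smolyak's truncation of tensor products \cite{Smolyak}. It plays the role of the robust monomials of \cite{Sherstov}.

\begin{lemma}\label{L2}
For $k\ge1$, $x^\circ\in\{0,1\}^k$ and $0<\delta<1$, there is a function $K$ of $k$ observations with
\[
\sup_{\xi\in U^k}\big|\E_\xi K-1\{x(\xi)=x^\circ\}\big|\le\delta,\qquad \ln\|K\|_\infty\le C\{k+\ln(1/\delta)\}.
\]
Consequently, $\ln m^*(f,\eps)\le C\{d+\ln(1/\eps)\}$ for every rule $f$ and $0<\eps<1$.
\end{lemma}

\begin{proof}
Let $3\delta_0>0$ be the distance between $\ln\Theta_0$ and $\ln\Theta_1$. Let $g_j$ be the indicator of the $\delta_0$-neighbourhood of $\ln\Theta_j$. For $0<v\le1$ put
\[
V(y)=\frac1{2\pi}\int_{\mathbb R}e^{\iota sy-vs^2/2}\,\frac{\Gamma(\sigma)}{\Gamma(\sigma+\iota s)}\,ds .
\]
By Stirling's formula, the ratio of Gamma functions and its derivative are $O(e^{2|s|})$. The Cauchy-Schwarz inequality and Plancherel's identity then give $\|V\|_1\le Ce^{C/v}$.

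Since $\E_\xi z^{\iota s}=\xi^{\iota s}\Gamma(\sigma+\iota s)/\Gamma(\sigma)$, the expectation of $(g_j*V)(\ln z)$ is the convolution of $g_j$ with the $N(0,v)$ density, evaluated at $\ln\xi$. On $U$ this is within $2e^{-\delta_0^2/(2v)}$ of $1_{\Theta_j}(\xi)$. Taking $v=c/(n+1)$ gives functions $K_{j,n}$, $n\ge0$, with bias at most $4^{-n}$ and norm at most $e^{C(n+1)}$.

Put $J_{j,n}=K_{j,n}-K_{j,n-1}$, with $K_{j,-1}=0$. Then $|\E_\xi J_{j,n}|\le5\cdot4^{-n}$ and $\sum_n\E_\xi J_{j,n}=1_{\Theta_j}(\xi)$. Define
\[
K(z)=\sum_{n_1+\dots+n_k\le T}\ \prod_{l=1}^kJ_{x^\circ_l,n_l}(z_l).
\]
Its bias is at most $2^{-T}(\sum_n5\cdot2^{-n})^k=2^{-T}10^k$. It has at most $2^{k+T}$ terms, so its norm is at most $e^{C(k+T)}$. Take $T=\lceil\log_2(10^k/\delta)\rceil$.

For the last claim, sum over the configurations with $f=1$, using $\delta=2^{-d-1}\eps$, and apply Lemma \ref{L1}.
\end{proof}

\subsection{Screening functions}

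In the next two proofs we use the notation of Definition \ref{D1} and index densities and expectations by the rate $\lambda=1/\xi$. When $\lambda_*>0$ we rescale so that $\lambda_*=1$. We will use the elementary bounds
\begin{equation}\label{tail}
c(1+\lambda T)^{\sigma-1}e^{-\lambda T}\le S(\lambda):=\Pr\nolimits_\lambda(z>T)\le C(1+\lambda T)^{\sigma-1}e^{-\lambda T}.
\end{equation}

\begin{lemma}\label{L3}
There is $H_0>0$ such that, for $j\in\{0,1\}$, $0<H\le H_0$ and $T=\ln(1/H)$, some function $u$ with $|u|\le1$ satisfies
\[
|\E_\xi u|+\E_\xi u^2\le T^CH\ \text{ on }\Theta_j,\qquad
\E_\xi(u-u^2)\ge T^{-C}H^{1-\beta_j}\ \text{ on }\Theta_{1-j}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a discriminant function.} Put $\omega=\lambda-\lambda_*/2$, and let $\Sigma$ be the sector $|\arg\omega|<\pi/2+1/T$. Let $h_T$ be bounded and harmonic on $\Sigma\setminus N$, with boundary values $0$ on $N$ and $1$ on the two rays. The maximum principle gives $h_T\ge|\arg\omega|/(\pi/2+1/T)$, and hence $h_T\ge h-1/T$ for $\Re\omega>0$.

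The domain $\Sigma\setminus N$ is simply connected unless $N$ is a compact interval. In that case the conjugate function $\tilde h_T$ has a period, equal to the flux of $h_T$ out of $N$. By the lower bound on $h_T$, this flux is at least $2\int_N(\pi\omega)^{-1}d\lambda\ge c$. So in all cases there is $T'\in[T/2,T/2+C]$ for which $\exp\{T'(h_T+\iota\tilde h_T)/2\}$ is single valued.

Normalize this function to be positive at one real point. By symmetry it then commutes with complex conjugation. Its square $\Phi$ is therefore positive at all real points of $\Sigma\setminus N$. On the two sides of the interior of $N$, the boundary values of $\Phi$ are conjugate and have modulus $1$. Thus $\psi=(\Phi+1/\Phi)/2$ continues holomorphically across $N$, the endpoints being removable. It satisfies
\begin{equation}\label{psi}
|\psi|\le CH^{-1/2}\text{ on }\Sigma,\qquad|\psi|\le1\text{ on }N,\qquad
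\psi=\cosh(T'h_T)\ge cH^{-\beta_j}\text{ on }A\cap\Sigma .
\end{equation}

\emph{Step 2: solving the integral equation.} Define
\[
k(z)=\frac{\Gamma(\sigma)z^{1-\sigma}}{2\pi\iota}\int e^{\zeta z}\zeta^{-\sigma}\psi(\zeta)\,d\zeta .
\]
In the variable $\omega=\zeta-\lambda_*/2$, the contour consists of the rays $\arg\omega=\pm\{\pi/2+1/(2T)\}$, joined on the right by an arc centred at $0$. It is oriented upwards, and the radius of the arc is immaterial. The function $k$ is real by symmetry. Taking the radius $1/z$ and using $|\zeta|\ge|\omega|/2$ gives
\begin{equation}\label{kb}
|Hk(z)|\le CTH^{1/2}e^{\lambda_*z/2}.
\end{equation}
For real $\lambda>\lambda_*/2$, take a fixed radius smaller than $\lambda-\lambda_*/2$. Fubini's theorem and Cauchy's formula give
\[
\E_\lambda k=\frac{\lambda^\sigma}{2\pi\iota}\int\frac{\zeta^{-\sigma}\psi(\zeta)}{\lambda-\zeta}\,d\zeta=\psi(\lambda).
\]
If $\lambda_*=0$, then $u=Hk$ has the required properties for small $H$, by (\ref{psi}) and (\ref{kb}).

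\emph{Step 3: truncation when $\lambda_*=1$.} Put $v=Hk\,1\{z\le T\}$, $B_\lambda=H^{\min\{\lambda,1\}}$ and $\chi_\lambda=1\{\lambda\ge1/2+1/T\}$. We claim that, for all $\lambda>0$,
\begin{equation}\label{vb}
\E_\lambda v^2\le T^CB_\lambda,\qquad|\E_\lambda v-\chi_\lambda H\psi(\lambda)|\le T^CB_\lambda ,
\end{equation}
where the term with $\psi$ is absent when $\chi_\lambda=0$.

By (\ref{kb}), $v^2\le CT^2\min\{1,e^{z-T}\}$. Direct integration and (\ref{tail}) give the first bound for $\lambda\le1$, and stochastic monotonicity extends it to $\lambda>1$. If $\chi_\lambda=1$, the left side of the second bound is at most
\[
CTH^{1/2}\{\lambda/(\lambda-1/2)\}^\sigma S(\lambda-1/2)\le T^CB_\lambda .
\]
If $\chi_\lambda=0$, it is at most $CT\int_0^Te^{(z-T)/2-\lambda z}z^{\sigma-1}dz\le T^CH^\lambda$. This proves (\ref{vb}).

Now let $u=T^{-C_1}v+\frac121\{z>T\}$ with $C_1$ large. Then $|u|\le1$, and the bound on $N$ follows from (\ref{tail}), (\ref{psi}) and (\ref{vb}). The two summands of $u$ have disjoint supports, so
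\[
\E_\lambda(u-u^2)\ge T^{-C_1}\{\chi_\lambda H\psi(\lambda)-2T^CB_\lambda\}+S(\lambda)/4 .
\]
Let $\lambda\in A$. If $\lambda>1$, the term $H\psi(\lambda)\ge cH^{1-\beta_j}$ dominates $2T^CH$. If $\lambda<1$, then $S(\lambda)\ge cB_\lambda/T$, so $S(\lambda)/8$ absorbs the negative term. What remains is at least $cT^{-C_1}H^{1-\beta_j}$ when $\chi_\lambda=1$. When $\chi_\lambda=0$, we have $\lambda\le1-\beta(\lambda)+1/T$, so $S(\lambda)/8\ge cH^{1-\beta_j}/T$.
\end{proof}

\subsection{Hiding a small proportion}

The exponent in Lemma \ref{L3} is matched by the following construction.

\begin{lemma}\label{L4}
For $j\in\{0,1\}$ and all small $q>0$, there are finitely supported probability measures $\nu_0,\nu_1$ on $\Theta_j$ and a point $\xi^\circ\in\Theta_{1-j}$ with the following property. The densities $\bar p_0=p_{\nu_0}$, $\bar p_1=(1-q)p_{\nu_1}+qp_{\xi^\circ}$ and $\bar p=(\bar p_0+\bar p_1)/2$ satisfy
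\[
\Delta:=\int(\bar p_1-\bar p_0)^2/\bar p\ \le\ q^{1/\beta_j}\ln^C(1/q).
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/\xi^\circ\in A$ attain $\beta_j$.

Suppose first that $\lambda\le\lambda_*/2$, so that $\lambda_*=1$ and $\beta_j=1-\lambda\ge1/2$. Take $\nu_0=\nu_1=\delta_1$ and $T=\beta_j^{-1}\ln(1/q)$. Since $2\bar p\ge p_1+qp_\lambda$,
\[
\Delta\le2q^2+2q^2\int_0^Tp_\lambda^2/p_1+2qS(\lambda)
\le T^C\{q^2+q^2e^{(1-2\lambda)T}+qe^{-\lambda T}\}\le3T^Cq^{1/\beta_j}.
\]

Now let $\lambda>\lambda_*/2$, so that $h(\lambda)=2\beta_j$. Put $s=\ln^{-2}(1/q)$ and $\Omega=\{\Re\zeta>\lambda_*/2+s\}\setminus N$. Let $\kappa$ be the harmonic measure of the line $\Re\zeta=\lambda_*/2+s$ in $\Omega$, seen from $\lambda$. At height $y$ on this line, $1-h\le\min\{1,s/|y|\}$, because $h(\zeta)\ge(2/\pi)|\arg(\zeta-\lambda_*/2)|$. The harmonic measure on the line is dominated by the Poisson kernel of the half-plane, which is at most $C/(1+y^2)$. Integrating $h$ against it gives
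\begin{equation}\label{kappa}
2\beta_j\le\kappa\le2\beta_j+Cs\ln(1/s).
\end{equation}

Let $\lambda_0=\max\{\lambda_*,s\}\in N$ and $N_s=N\cap[\lambda_*/2+s,\infty)$. Let $\|\cdot\|_2$ be the norm of $L^2(p_{\lambda_0})$. For $g$ in this space, put $a_g=\sup_{\zeta\in N_s}|\E_\zeta g|$ and
\[
G(\zeta)=\frac1{\Gamma(\sigma)}\int_0^\infty g(z)z^{\sigma-1}e^{-\zeta z}dz .
\]
The Cauchy-Schwarz inequality gives $|G|\le Cs^{-\sigma}\|g\|_2$ on $\overline\Omega$. Also $|G|\le s^{-\sigma}a_g$ on $N_s$. By the maximum principle for $\ln|G|$, that is, the two-constants theorem, every $\tau>0$ satisfies
\[
|\E_\lambda g|\le C_1s^{-\sigma}a_g^{1-\kappa}\|g\|_2^\kappa\le C_1s^{-\sigma}\tau^{-\kappa}(a_g+\tau\|g\|_2).
\]
Choose $\tau$ so that $C_1s^{-\sigma}\tau^{-\kappa}=M:=1/(8q)$. By (\ref{kappa}), $\tau^2\le q^{1/\beta_j}\ln^C(1/q)$.

By the Hahn-Banach theorem, $p_\lambda/p_{\lambda_0}$ lies in the closure of the sum of two sets: the ball of radius $M\tau$, and $M$ times the absolutely convex hull of $\{p_\zeta/p_{\lambda_0}:\zeta\in N_s\}$. So some finitely supported $w$ on $N_s$ has $\|w\|\le M$ and $\|(p_\lambda-p_w)/p_{\lambda_0}\|_2\le2M\tau$.

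Add to $w$ an atom at $\lambda_0$ so that $w(1)=1$. This removes the mean of the error, so it does not increase the norm of the error, and now $\|w\|\le3M$. Define
\[
\nu_0=qw_++\{1-qw_+(1)\}\delta_{\lambda_0},\qquad(1-q)\nu_1=qw_-+\{1-qw_+(1)\}\delta_{\lambda_0}.
\]
Both $\nu_0$ and $\nu_1$ are probability measures. Moreover $\bar p\ge5p_{\lambda_0}/8$ and $\bar p_1-\bar p_0=q(p_\lambda-p_w)$. Hence $\Delta\le(8/5)(2qM\tau)^2\le\tau^2$.
\end{proof}

\subsection{Priors with a prescribed number of non-null studies}

Take the objects of Lemma \ref{L4} with $j=0$ and $1/q$ an integer, and put $\Lambda=\lfloor qd/800\rfloor$. For $0\le k\le\Lambda$, define a prior $G_k$ on $U^d$ as follows. Set $k$ coordinates equal to $\xi^\circ$. Independently, draw $k(1-q)/q$ coordinates from $\nu_1$ and the other $d-k/q$ from $\nu_0$. Then permute the coordinates uniformly at random. Under $G_k$ we have $|x(\xi)|=k$.

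The use of symmetric polynomials to bound permutation mixtures in the next proof is in the spirit of Han and Niles-Weed \cite{HNW}.

\begin{lemma}\label{L5}
Let $400d\Delta\le D\le d$. Suppose that $\sum_{k=0}^\Lambda|v_k|=1$ and that $\sum_kv_kQ(k)=0$ for all polynomials $Q$ of degree less than $D$. Then $w=\sum_kv_kG_k$ satisfies $\|p_w\|_1\le2\cdot3^{-D}$.
\end{lemma}

\begin{proof}
Fix $k$. Write the $d$ marginal densities before permutation as $(1+g_l)\bar p$. The $g_l$ have mean zero under $\bar p$, and they lie in a subspace of $L^2(\bar p)$ of dimension three. The three types have squared norms at most $2/q$, $2/(1-q)$ and $\Delta/4$. Also $\sum_lg_l=(k/q-d/2)(\bar p_1-\bar p_0)/\bar p$. Therefore
\begin{equation}\label{gb}
\Big\|\sum_lg_l\Big\|\le\frac{d\sqrt\Delta}2,\qquad\sum_l\|g_l\|^2\le\frac{4k}q+\frac{d\Delta}4\le\frac d{160}.
\end{equation}

Expanding the product gives $p_{G_k}/\bar p^{\otimes d}=\sum_{n=0}^dW_{k,n}$, where $W_{k,n}=\sum_{|S|=n}u_n(z_S)$ and $u_n$ is the average of $g_{l_1}\otimes\dots\otimes g_{l_n}$ over distinct $l_1,\dots,l_n$. The summands of $W_{k,n}$ are orthogonal, so $\|W_{k,n}\|^2=\binom dn\|u_n\|^2$.

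The number of coordinates of each type is affine in $k$. So the probability of drawing a given sequence of $n$ types without replacement is a polynomial in $k$ of degree at most $n$. Hence $\sum_kv_kW_{k,n}=0$ for $n<D$.

Let $n\ge D$. For a unit vector $y$ in the complexification of the three-dimensional subspace, let $a_l$ be the bilinear pairing of $g_l$ and $y$. The pairing of $u_n$ with $y^{\otimes n}$ is $e_n(a)/\binom dn$, where $e_n$ is the elementary symmetric polynomial. Since $u_n$ is a symmetric tensor, the mean square of this pairing over the unit sphere is $\|u_n\|^2/\binom{n+2}2$.

Apply Cauchy's estimate to $\prod_l(1+\zeta a_l)$ on $|\zeta|=10\sqrt{n/d}$, using $|1+b|^2\le\exp(2\Re b+|b|^2)$ and (\ref{gb}). This gives
\[
|e_n(a)|^2\le\Big(\frac d{100n}\Big)^n\exp\Big(10\sqrt{nd\Delta}+\frac{5n}8\Big)\le\Big(\frac{e^{9/8}d}{100n}\Big)^n .
\]
Since $\binom dn\ge(d/n)^n$ and $\binom{n+2}2\le3^n$, we get $\|W_{k,n}\|^2\le(3e^{9/8}/100)^n\le9^{-n}$. Thus $\|p_w\|_1\le\sum_{n\ge D}3^{-n}\le2\cdot3^{-D}$.
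\end{proof}

\section{Proofs related to Construction I}\label{AB}

\subsection{Proof of inequality (\ref{T1a})}

Let $D=D_\sigma(\phi,\eps)<\infty$. Fix $w\ne0$ as in Lemma \ref{L1} and put $G=|w|/\|w\|$.

\emph{Step 1: bounding the coefficients.} Let $J\subseteq U$ be a non-degenerate interval and $k=\min\{D,d\}$. Given $\xi\sim G$, choose a uniformly random set $S$ of $k$ coordinates and replace them by independent uniform variables on $J$. Call the result $\xi'$ and its law $G'$. Take the polynomial $Q$ for the prior $(G+G')/2$. Its mean square error is at most $2\eps^2$ under each of $G$ and $G'$. In particular, its second moment under $G'$ is at most $4$.

Let $[Q](y)$ be the sum of the absolute values of the coefficients of $Q(y,\cdot)$. For each fixed $y$ and $\xi$,
\begin{equation}\label{coef}
[Q](y)^2\le(2d)^{CD}\,\E\{Q(y,\xi')^2\mid\xi\}.
\end{equation}
To see this, expand $Q(y,\cdot)$ about $\xi$. Each of its at most $(d+1)^D$ coefficients also occurs in a restriction of $Q(y,\cdot)$ to some set $S$ of $k$ variables, the others being fixed at their values in $\xi$. That restriction is a combination of at most $4^D$ products of Legendre polynomials. So its coefficients are at most $C^D$ times its $L^2$ norm on $J^S$. Each $S$ has probability at least $d^{-D}$, and re-expanding about $0$ costs a factor $C^D$. This proves (\ref{coef}).

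Take $y_0=C\ln(2d/\eps)$ so that $\Pr_\xi(\max_jY_j>y_0)\le\eps^2/2$ for all $\xi\in U^d$. When $\max_jy_j\le y_0$, we have $p_\xi(y)\le(2d/\eps)^{CD}p_{\xi'}(y)$, because only $k$ coordinates differ. Together with (\ref{coef}), this gives, under $G$,
\[
\E\big\{[Q](Y)^2\,1\{\textstyle\max_jY_j\le y_0\}\big\}\le4(2d/\eps)^{CD}.
\]
Hence $\Pr\{[Q](Y)>B\}\le\eps^2$ for some $B=(2d/\eps)^{C(D+1)}$. Replace $Q(y,\cdot)$ by $0$ whenever $[Q](y)>B$. The mean square error under $G$ is now at most $3\eps^2$.

\emph{Step 2: the matching function.} Split $z$ into parts with shapes $\sigma-\theta$ and $\theta$, where $\theta=c/\sqrt d$. For small $c$, the likelihood ratio of $P^{\sigma-\theta}_\xi$ to $P^\sigma_\xi$ has second moment
\[
\{\Gamma(\sigma)\Gamma(\sigma-2\theta)/\Gamma(\sigma-\theta)^2\}^d\le e^{Cd\theta^2}\le2 .
\]
By the Cauchy-Schwarz inequality, $\E|Q(z',\xi)-\phi(\xi)|\le\sqrt6\,\eps$ under $G$. Writing $Q(y,\xi)=\sum_\alpha c_\alpha(y)\xi^\alpha$, put
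\[
K_0=\sum_\alpha c_\alpha(z')\prod_{j=1}^d\frac{(z''_j)^{\alpha_j}}{(\theta)_{\alpha_j}} .
\]
Then $\E_\xi K_0=\E_\xi Q(z',\xi)$. Since $(\theta)_{2n}/(\theta)_n^2\le16^n/\theta$ for $n\ge1$, we have $\E_\xi K_0^2\le B^2(C/\theta)^D=:\eps M$.

Truncating $K_0$ at $\pm M$ changes its expectation by at most $\eps$. The truncated function $K$ therefore satisfies $\int|\E_\xi K-\phi|\,d|w|\le3.5\eps$, and so $w(\phi)\le3.5\eps+M\|p_w\|_1$. As $M$ does not depend on $w$, Lemma \ref{L1} gives $\mathcal B(M)\le3.5\eps$ and $m^*(\phi,4\eps)\le\lceil4M^2/\eps^2\rceil$. \qed

\subsection{Proof of inequality (\ref{T1b})}

Let $m=m^*(\phi,\eps)<\infty$ and $M=m+1$. By Lemma \ref{L1}, there is $K$ with $\|K\|_\infty\le M$ whose discriminant function satisfies $|\psi-\phi|\le2\eps$. Put $\tau=\sigma+\eta$ and $\rho=\sqrt{\tau/\sigma}>1$. Let $Y\sim P^\tau_\xi$, split off a part $Z$ of shape $\sigma$, and put $\tilde K(y)=\E\{K(Z)\mid Y=y\}$. This function does not depend on $\xi$.

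\emph{Step 1: decay of interactions.} In one coordinate, $\E(Z^n\mid Y)=\{(\sigma)_n/(\tau)_n\}Y^n$, and $\E(Y^n\mid Z)$ is a monic polynomial of degree $n$. So the Laguerre polynomials diagonalize the conditional expectation, with squared singular values $(\sigma)_n/(\tau)_n$; see \cite{Eagleson}. These are at most $\rho^{-2}$ for $n\ge1$.

Let $\tilde K_n$ be the sum of the terms of the Hoeffding decomposition of $\tilde K$ under $P^\tau_\xi$ that involve exactly $n$ coordinates. Then $\tilde K_0=\psi(\xi)$, and tensorization gives $\sum_n\rho^{2n}\E_\xi\tilde K_n^2\le M^2$. Define the polynomial
\begin{equation}\label{Fz}
F(\zeta;y,\xi)=\int\tilde K\,d\bigotimes_{j=1}^d\big\{\zeta\delta_{y_j}+(1-\zeta)P^\tau_{\xi_j}\big\}=\sum_{n=0}^d\zeta^n\tilde K_n(y).
\end{equation}
Then $F(0;y,\xi)=\psi(\xi)$, and $\E_\xi|F(\zeta;Y,\xi)|^2\le M^2$ on $|\zeta|=\rho$.

\emph{Step 2: continuation from $\zeta=1$ to $\zeta=0$.} Let $k=\lceil\ln(2M/\eps)/\ln\rho\rceil$, so that $k\le C\eta^{-1}\ln(2m/\eps)$. Put
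\[
W(\zeta)=\Big\{\frac{\rho^2-\zeta}{\rho^2(1-\zeta)}\Big\}^k,\qquad
g(y,\xi)=-\frac1{2\pi\iota}\oint_{|\zeta-1|=1/(2d)}F(\zeta;y,\xi)W(\zeta)\frac{d\zeta}\zeta .
\]
We have $W(0)=1$, and $|W|=\rho^{-k}$ on $|\zeta|=\rho$. By the residue theorem,
\[
\psi(\xi)-g(y,\xi)=\frac1{2\pi\iota}\oint_{|\zeta|=\rho}F(\zeta;y,\xi)W(\zeta)\frac{d\zeta}\zeta .
\]
Minkowski's inequality gives $\{\E_\xi|\psi(\xi)-g(Y,\xi)|^2\}^{1/2}\le M\rho^{-k}\le\eps/2$.

\emph{Step 3: approximation by a polynomial.} Choose a closed disc $\mathbb D\subset\{\Re\xi>0\}$, with real centre $\xi_c$, that contains $U$ in its interior. On $\mathbb D$, the density of $P^\tau_\xi$ is holomorphic in $\xi$ and has $L^1$ norm $(\cos\arg\xi)^{-\tau}\le C$.

On the small circle, the integral in (\ref{Fz}) is therefore at most $M(1+C/d)^d\le CM$ for all $\xi\in\mathbb D^d$, and $|W|\le(2d)^k$. So $g(y,\cdot)$ is holomorphic on $\mathbb D^d$ and bounded by $CM(2d)^k$, for every $y$.

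For $\xi\in U^d$, apply Cauchy's estimates on the complex line through $(\xi_c,\dots,\xi_c)$ and $\xi$. The Taylor polynomial of $g(y,\cdot)$ of total degree $D$ has error at most $CM(2d)^ke^{-cD}$ at $\xi$. This is at most $\eps/2$ for some $D\le C\eta^{-1}\ell\ln(2m/\eps)$. The real part of this polynomial is within $3\eps$ of $\phi(\xi)$ in root mean square for every $\xi$, and hence for every prior.

All constants in this appendix are uniform over $\sigma$ in compact sets. \qed

\section{Proofs related to Construction II}\label{AC}

\subsection{Proof of Theorem \ref{T2}}

Let $H_0<1$ be the constant of Lemma \ref{L3} for the shape $\sigma/2$. If $t\ge H_0d$, sum the functions of Lemma \ref{L2}, with $\delta=2^{-d}e^{-t}$, over the configurations at distance at least $r$ from $x^\circ$. This proves the theorem in that case.

So assume $H:=t/d<H_0$. Then $s\le d$ and $t\ge2L(s;\beta)\ge2s$, provided $C_0\ge1$. Split $z$ into two parts of shape $\sigma/2$, and write $k=|x(\xi)-x^\circ|$.

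\emph{Step 1: screening.} Let $u_j$ be the function of Lemma \ref{L3} for the class $x^\circ_j$, and put $X=\sum_ju_j(z'_j)$. Since $e^v\le1+v+v^2$ for $|v|\le1$, and $\ln(1/H)\le\ell$, there is $C_1$ such that
\[
\E_\xi e^X\le\exp(k+\ell^{C_1}t),\qquad\E_\xi e^{-X}\le\exp(\ell^{C_1}t-k\ell^{-C_1}H^{1-\beta}).
\]
Put $t_0=(\ell^{C_1}+3)t$ and $\Lambda=\lceil\ell^{C_2}dH^\beta\rceil$, where $C_2$ is large in terms of $C_1$. Then $\Lambda\ge t\ge2s$, and Markov's inequality gives
\begin{equation}\label{screen}
\Pr\nolimits_\xi(X>t_0)\le e^{-2t}\ \text{ if }k<r,\qquad\Pr\nolimits_\xi(X\le t_0)\le e^{-2t}\ \text{ if }k>\Lambda .
\end{equation}

\emph{Step 2: the polynomial.} As in \cite{KLS}, we combine interpolation with a Chebyshev polynomial $T_n$. Let $I_0,\dots,I_{2s-1}$ be the Lagrange basis for the nodes $0,\dots,2s-1$, and put
\[
Q(v)=\sum_{l=0}^{r-1}I_l(v)\,\frac{T_n(1+(2s-v)/\Lambda)}{T_n(1+(2s-l)/\Lambda)} .
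\]
Then $Q=1$ at $0,\dots,r-1$ and $Q=0$ at $r,\dots,2s-1$. On $[2s,\Lambda]$,
\[
|Q|\le2r\Lambda^{2s}\exp\big(-\tfrac n2\sqrt{s/\Lambda}\big)\le\gamma
\]
for some $n\le C\ell\sqrt{s\Lambda}$. If the degree of $Q$ exceeds $\Lambda$, replace $Q$ by its interpolant on $\{0,\dots,\Lambda\}$. Its degree $D$ then satisfies $D\le\Lambda$ and
\[
D\ell\le\ell^{C_3}d\,\{(s/d)(t/d)^\beta\}^{1/2}\le t .
\]
The last inequality is equivalent to $(t/d)^{2-\beta}\ge\ell^{2C_3}s/d$, so it holds for $C_0=2C_3$. None of $C_1,C_2,C_3$ depends on $C_0$.

By Newton's formula, $Q(k)=\sum_{l\le D}b_l\binom kl$ with $|b_l|\le2^l$. Further, $\binom kl$ is the sum of the $\binom dl$ products of $l$ distinct indicators $1\{x_j\ne x^\circ_j\}$. So $Q(k)$ is a combination of such products, with absolute coefficient sum at most $(2d+1)^D\le e^t$. In particular, $|Q(k)|\le e^t$ for $0\le k\le d$. Applying Lemma \ref{L2} with $\delta=e^{-2t}$ to each product gives a function $K_Q$ with
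\[
\|K_Q\|_\infty\le e^{Ct},\qquad|\E_\xi K_Q(z'')-Q(k)|\le e^{-t}.
\]

\emph{Step 3: the bias.} For $K$ in (\ref{KII}), independence gives $1-\E_\xi K=\Pr_\xi(X\le t_0)\,\E_\xi K_Q$. If $k<r$, this is within $2e^{-t}$ of $1$, by (\ref{screen}). If $r\le k\le\Lambda$, its absolute value is at most $\gamma+e^{-t}$. If $k>\Lambda$, its absolute value is at most $e^{-2t}(e^t+1)\le2e^{-t}$. \qed

\subsection{Proof of Theorem \ref{T3}}

\emph{Upper bound.} The rule is a constant plus a signed sum of the thresholds $1\{|x|\ge r\}$ at its jumps. Estimate each threshold by Theorem \ref{T2} with $\gamma=\eps/(8d)$. For $r\le(d+1)/2$ use $x^\circ=(0,\dots,0)$. For larger $r$ use $x^\circ=(1,\dots,1)$ and
\[
1\{|x|\ge r\}=1-1\{|x-x^\circ|\ge d-r+1\}.
\]
We may take $t=\ell^CL_r\ge\ln(1/\gamma)$. The total bias is then at most $3\eps/8$, and Lemma \ref{L1} gives the upper bound.

\emph{Lower bound.} We use the following result of Paturi \cite{Paturi} and de Wolf \cite[Theorem 1]{deWolf}.

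\begin{quote}
Let $F:\{0,\dots,n\}\to\{0,1\}$ have $F(r-1)\ne F(r)$ for some $r\le n/2$, and let $2^{-n}\le\delta\le1/3$. Then every polynomial that is within $\delta$ of $F$ on $\{0,\dots,n\}$ has degree at least $c\sqrt{n\{r+\ln(1/\delta)\}}$, where $c$ is an absolute constant.
\end{quote}

Exchanging $\Theta_0$ and $\Theta_1$ if necessary, consider a jump at $r\le(d+1)/2$. Put $\beta=\beta_0$ and $s=r+\ln(1/\eps)\le4d$. We may assume that $d$ is large, because $\ln(2m^*)\ge\ln2$.

We may also assume $s\le2d\ell^{-C_4}$, for a constant $C_4$ to be chosen. Indeed, increasing $\eps$ does not increase $m^*$. Neither does freezing some coordinates at a known point of $\Theta_1$, since they can be simulated. Freezing lowers the position of the jump by the number of frozen coordinates, and at least $d/2$ coordinates remain. These two operations reduce a larger $s$ to the order of $d\ell^{-C_4}$, and they change $L(s;\beta)$ by at most a power of $\ell$.

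Let $1/q=\lceil\ell^{C_5}(d/s)^{\beta/(2-\beta)}\rceil$ and $\Lambda=\lfloor qd/800\rfloor$. Then
\[
qd/s\ge\tfrac12\ell^{-C_5}(d/s)^{(2-2\beta)/(2-\beta)}.
\]
Since $\beta<1$, for any $C_5$ we can choose $C_4$ so that $\Lambda\ge\ell s$ for large $d$.

Let $D\le\Lambda$ be the least degree of a polynomial that is within $3\eps$ of $F$ on $\{0,\dots,\Lambda\}$. The quoted result gives
\[
D\ge c\sqrt{sqd}\ge\ell^{-C}L(s;\beta),\qquad\text{and}\qquad D\ge2s\ \text{ for large }d .
\]
On the other hand, $\ln(1/q)\le\ell$, so Lemma \ref{L4} gives
\[
\frac{d\Delta}{\sqrt{sqd}}\le\ell^Cq^{(2-\beta)/(2\beta)}(d/s)^{1/2}\le\ell^{\,C-C_5(2-\beta)/(2\beta)},
\]
where $C$ is the constant of that lemma. Fix $C_5$ so large that $400d\Delta\le D$.

By linear programming duality, there are numbers $v_0,\dots,v_\Lambda$ as in Lemma \ref{L5} with $\sum_kv_kF(k)>3\eps$. The measure $w=\sum_kv_kG_k$ is finitely supported, and it has $\|w\|\le1$, $w(f)>3\eps$ and $\|p_w\|_1\le2\cdot3^{-D}$. Lemma \ref{L1} now gives
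\[
3\eps-2(m^*+1)3^{-D}\le2\eps .
\]
Thus $\ln(2m^*)\ge D\ln3-\ln(2/\eps)\ge D-s\ge D/2$. \qed

\subsection{Proof of Theorem \ref{T4}}

(i) Let $\kappa_m=\ln m/\{\ell^{C_0}L(r;\beta_0)\}$, which tends to infinity. In Theorem \ref{T2} take $x^\circ=(0,\dots,0)$, $\gamma=\exp(-\sqrt{\kappa_m})$ and $t=c_1\ln m$, where $c_1\le1/4$ is so small that $\|K\|_\infty\le m^{1/4}$. This choice is admissible for large $m$, because $L(s;\beta_0)\le3\sqrt{\kappa_m}\,L(r;\beta_0)$. Then
\[
\E|\hat\varphi_m-\pi_{1,m}|\le\gamma\,\pi_{1,m}+2m^{-c_1}+m^{-1/4},
\]
and the claim holds with $c=c_1/2$.

(ii) Suppose that such an estimator exists, and clip it to $[0,1]$. Given $\lfloor m/2\rfloor$ arbitrary features, add $\lceil m/2\rceil$ simulated features whose nulls are false. Applying the estimator shows that $\mathcal R_{\lfloor m/2\rfloor}(f)\to0$. Hence $m^*(f,1/10)\le m$ for large $m$. This contradicts Theorem \ref{T3} when $C$ is large enough. \qed

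\section{Proofs related to the extension}\label{AD}

\subsection{Proof of Corollary \ref{C1}}

Apply Theorem \ref{T2} with $r=1$ and $\gamma=\eps/8$ to every $x^\circ$, taking $t=\ell^CL(\ln(1/\eps);\beta_{\min})\ge\ln(1/\gamma)$. Each bias is at most $3\eps/8$. By Hoeffding's inequality and a union bound, the expected maximal deviation of the $2^d$ averages from their means is at most $Ce^{Ct}\sqrt{d/m}$. This gives the upper bound. The lower bound is Theorem \ref{T3} for the indicators of $(0,\dots,0)$ and $(1,\dots,1)$. \qed

\subsection{Proof of Theorem \ref{T5}}

The coding estimates below are the standard random coding \cite{Shannon} and soft covering \cite{Wyner} arguments. Let $n=\lceil e^{Rd}\rceil$. For a given shape, let $p_x$ be the density with scale $a$ where $x_j=0$ and scale $b$ where $x_j=1$. Put
\[
\bar p=2^{-d}\sum_{x\in\{0,1\}^d}p_x,\qquad i(x,y)=\ln\{p_x(y)/\bar p(y)\}.
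\]
For balanced $x$ and $y\sim p_x$, the variable $i(x,y)$ is a sum of $d$ independent terms, each at most $\ln2$. Its law does not depend on $x$, and its mean is $dI+O(1)$, where $I$ is the mutual information at that shape.

\emph{The case $R>I(\sigma)$.} Choose $R'$ with $I(\sigma)<R'<R$. Let $p_{\rm list}$ and $p_{\rm bal}$ be the averages of $p_x$ over the list and over all balanced $x$.

By Chernoff's bound, the part of $p_x$ on $\{i(x,y)>dR'\}$ has mass at most $e^{-cd}$. For the remaining part, the variance of the list average at $y$ is at most $n^{-1}e^{dR'}\bar p(y)p_{\rm bal}(y)$. Hence
\[
\E\|p_{\rm list}-p_{\rm bal}\|_1\le2e^{-cd}+(e^{dR'}/n)^{1/2}.
\]
So this distance is exponentially small with probability tending to $1$.

Let $w$ be half the difference of the priors corresponding to $p_{\rm bal}$ and $p_{\rm list}$. Since $R<\ln2$, we have $w(f)\to1/2$. Lemma \ref{L1} gives $\ln m^*\ge cd$, and Lemma \ref{L2} gives $\ln m^*\le Cd$.

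\emph{The case $R<I(\sigma)$: upper bound.} Choose $\sigma_1<\sigma$ and $R'$ with $R<R'<I(\sigma_1)$. Split off a part $z'$ of shape $\sigma_1$, and define $p_x$ and $i$ at this shape. Fix an integer $k$ with $k(R'-R)>R$.

For a fixed $y$, Markov's inequality shows that a uniformly random balanced $x'$ has $i(x',y)\ge dR'$ with probability at most $(d+1)e^{-dR'}$. Let $z'$ be generated from one member of the list. The probability that at least $k$ other members pass this threshold is at most
\[
\{(d+1)e^{-(R'-R)d}\}^k=o(1/n).
\]
The generating member passes it with probability $1-o(1)$. Sum the first probability over the members and use Markov's inequality. With probability tending to $1$, the list then has the following property. Uniformly over its members $x$, with $p_x$-probability $1-o(1)$, fewer than $k$ other members have likelihood at least that of $x$.

Among balanced configurations, the likelihood is increasing in $\sum_jx_jz'_j$. The rank of $x$ can only improve if $z'_j$ decreases where $x_j=0$ and increases where $x_j=1$. By coupling through the scale, the property therefore holds under every $\xi$ with $x(\xi)=x$.

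Let $\mathcal L(z')$ consist of the $k$ best distinct members of the list. For each $x$, Theorem \ref{T2} at shape $\sigma-\sigma_1$ gives a function $K_x$ that estimates $1\{x(\xi)=x\}$ with bias at most $\eps/(4k)$ and with $\ln\|K_x\|_\infty\le\ell^CL(1;\beta_{\min})$. Put
\[
K=1-\sum_{x\in\mathcal L(z')}K_x(z'').
\]
Then $\E_\xi K$ is within $\eps/4$ of $1-\Pr_\xi\{x(\xi)\in\mathcal L(z')\}$, which equals $f(x(\xi))+o(1)$ uniformly in $\xi$. Lemma \ref{L1} gives the upper bound.

\emph{The case $R<I(\sigma)$: lower bound.} Since $R<\ln2$, a union bound gives $\delta\in(0,1/3)$ such that, with probability tending to $1$, no other member of the list is within distance $\delta d$ of the first member. Choose $\lfloor\delta d\rfloor$ coordinates at which the first member is $0$, and freeze all other coordinates according to that member. The rule becomes ``non-null in some study'' on $\lfloor\delta d\rfloor$ studies. Choosing coordinates at which the first member is $1$ gives ``null in some study''. Theorem \ref{T3}, applied to both, gives $\ln m^*\ge\ell^{-C}L(1;\beta_{\min})$ for large $d$. \qed

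\end{document}
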